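# How Many Populations Does It Take to Learn a Baseline Shift? Minimax Neyman–Pearson Classification without an Index Model

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Scale of the Shift Affecting Classification
2. Unknown Links and Small Divisors
3. Preliminaries
4. List of Assumptions
5. Construction of the Rule
6. Analysis of the Estimators
7. Lower Bound for True/False Positive Rates
8. Arithmetic of the Baseline Shifts
9. Implementation Notes

## 1 Scale of the Shift Affecting Classification

**Example 1.1.** Let $X>0$ be a biomarker with increasing risk $\tau(X)$ in a labeled source population. Qiu et al. (2026) transport a Neyman–Pearson (NP) classifier to an unlabeled target by adding a constant to a linear index inside an unknown link. The constant is chosen to match the target prevalence. If the covariate is $X$, the resulting target risk is $\tau(x+t)$. If it is $\log X$, the target risk is $\tau(xe^{t'})$. Both models fit the source exactly, yet they generally give different cutoffs. The scale on which the baseline moves is therefore set by the linearity assumption.

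One may hope to learn this scale from a second labeled population. Suppose the two risks are $\varphi(g(x))$ and $\varphi(g(x)+1)$, and let $\psi(v)=v+\sin(2\pi v)/10$. Replacing $(\varphi,g)$ by $(\varphi\circ\psi^{-1},\psi\circ g)$ changes neither risk, but it changes the risk of a target with shift $1/2$. A third source with shift $p/q$ is equally blind to perturbations of period $1/q$.

We determine, up to constants, how accurately an NP classifier can be transported when the link and the risk score are both nonparametric. Two labeled populations do not allow consistency. Three almost always do, but never at the parametric rate. Four almost always give the parametric rate.

### 1.1 Model

The covariate lies in an arbitrary measurable space $\mathcal X$. There are $K\ge2$ sources with covariate laws $P_1,\dots,P_K$, and a target, indexed by $0$, with covariate law $Q$. The conditional probabilities of $Y=1$ are

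$$\eta_k(x)=\varphi\big(g(x)+\Delta_k\big),\qquad k=0,1,\dots,K. \tag{1.1}$$

The increasing link $\varphi$, the score $g$, the shifts and the covariate laws are all unknown. We normalize the smallest and largest source shifts to $\Delta_1=0$ and $\Delta_2=1$, and write $\Delta=(\Delta_1,\dots,\Delta_K)$. We observe $2n$ labeled subjects from each source and $2n$ unlabeled subjects from the target, all independent. The target prevalence $\rho=Q\eta_0$ is known.

For a randomized rule $R:\mathcal X\to[0,1]$, put

$$\mathrm{FPR}(R)=\frac{Q[(1-\eta_0)R]}{1-\rho},\qquad \mathrm{TPR}(R)=\frac{Q[\eta_0R]}{\rho}.$$

Let $\mathrm{TPR}^*$ be the largest TPR among all rules with $\mathrm{FPR}\le\alpha$, and define the loss

$$\ell(R)=(\mathrm{FPR}(R)-\alpha)_++(\mathrm{TPR}^*-\mathrm{TPR}(R))_+ .$$

The conditions are listed in Section 4. They include $s\ge4$ derivatives for the link, and preliminary estimates of the source risks and density ratios with accuracy $n^{-1/4}$, which may come from any method. An *instance* is a model (1.1), together with such estimates, that satisfies these conditions.

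### 1.2 Minimax Rate

Write $\langle x\rangle$ for the distance from $x$ to the nearest integer, and $\langle j\Delta\rangle=\max_{1\le k\le K}\langle j\Delta_k\rangle$. Define

$$r_n(\Delta)^2=\sum_{j=1}^\infty\frac1{j^2D_j},\qquad D_j=n\langle j\Delta\rangle^2+|j|^{2s}. \tag{1.2}$$

Note that $n^{-1/2}/2\le r_n(\Delta)\le2$.

**Theorem 1.1.** *Fix $K\ge2$ and the constants $s,M$ of Section 4.*

*(i) For each $\delta\in(0,1)$ there is $C=C(K,s,M,\delta)$ with the following property. For every $n$, $\alpha$ and $\Delta$, and every instance with source shifts $\Delta$, the rule $\hat R$ of Section 5 satisfies*

$$|\mathrm{FPR}(\hat R)-\alpha|\le Cr_n(\Delta),\qquad \mathrm{TPR}^*-\mathrm{TPR}(\hat R)\le Cr_n(\Delta)$$

*with probability at least $1-\delta$. The rule does not use $\Delta$. A conservative version satisfies these bounds together with $\mathrm{FPR}(\hat R)\le\alpha$.*

*(ii) For each $\alpha\in(0,1)$ there is $c=c(K,s,M,\alpha)>0$ with the following property. For every $n$ and $\Delta$, and every procedure $\hat R$, even one that knows $\Delta$ and all covariate laws, some instance with source shifts $\Delta$ has*

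$$\mathbb P\big(\ell(\hat R)\ge c\,r_n(\Delta)\big)\ge1/3 .$$

The two bounds match for every configuration of shifts and every sample size, with no logarithmic gap. To read off the rate, recall that the irrationality exponent of an irrational $x$ is the supremum of all $\mu$ such that $|x-p/q|<q^{-\mu}$ for infinitely many fractions $p/q$. It equals $2$ for almost every $x$.

**Corollary 1.1.**

*(a) $r_n(\Delta)\to0$ if and only if some source shift is irrational. In particular, no procedure is uniformly consistent when $K=2$.*

*(b) Let $K=3$. For every $\Delta_3$ and $n\ge2$, we have $r_n(\Delta)\ge c_s\sqrt{\log n/n}$. This order is attained when the continued fraction of $\Delta_3$ is infinite with bounded partial quotients. If $\Delta_3$ is irrational with irrationality exponent $\mu\in[2,\infty]$, then*

$$\liminf_{n\to\infty}\frac{\log(1/r_n(\Delta))}{\log n}=\frac{s+1}{2(s+\mu-1)} .$$

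*(c) Let $K\ge4$. For every $y>0$, outside a set of $(\Delta_3,\dots,\Delta_K)\in[0,1]^{K-2}$ of Lebesgue measure at most $30y^{-3/2}$,*

$$r_n(\Delta)\le y/\sqrt n\quad\text{for all }n .$$

## 2 Unknown Links and Small Divisors

Qiu et al. (2026) study (1.1) with one source and $g(x)=\theta_0^Tx$, building on the plug-in NP theory of Tong (2013). Their FPR bound contains $h^2+1/(\sqrt n h)$ for a bandwidth $h$, so it is of order $n^{-1/3}$ at best. Maity et al. (2024) model posterior drift as a linear adjustment on a specified scale. Kalan et al. (2026) study NP transfer when both class distributions shift. The last two papers use labeled target data. We keep the unlabeled target and the prevalence calibration of Qiu et al., and ask how much additional source information can replace the linear index.

Additive models with an unknown link were estimated by Horowitz (2001) and Horowitz and Mammen (2007). However, identification of the link there relies on at least two components that vary continuously. In (1.1), the second component takes only $K$ observed values. The inverse link then solves a system of Abel equations, for which the role of irrational ratios is classical (Zdun, 1989). Related identification arguments appear in Ridder (1990), D'Haultfœuille and Février (2015) and Torgovitsky (2015). Thus the mechanism behind Corollary 1.1(a) is known. Our contribution is the rate in Theorem 1.1 and the resulting separation between three and four sources.

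Linearizing the Abel equations produces the small divisors of Arnold (1961). Johnstone and Raimondo (2004) showed how such divisors govern minimax rates in boxcar deconvolution, and De Canditiis and Pensky (2006) treated several channels. Section 8 adapts the blocking argument of Johnstone and Raimondo. Those deconvolution problems are linear, with a known operator. Here the divisors and the coordinate in which Fourier analysis applies must both be estimated. Moreover, the nonlinear remainders must be controlled for every $\Delta$, including values very close to a rational.

We also use debiased averages with sample splitting (Chernozhukov et al., 2018), the treatment of preliminary estimates as part of the instance (Balakrishnan et al., 2023), and the hardest one-dimensional subproblem for a linear functional (Donoho, 1994).

## 3 Preliminaries

Write $\varepsilon=n^{-1/4}$ and $r=r_n(\Delta)$, so that $\varepsilon^2\le 2r$. Let $e(x)=\exp(2\pi ix)$ and $\nabla_ta(v)=a(v+t)-a(v)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K,s,M,\delta$, unless otherwise stated.

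### 3.1 Norms and Interpolation

For a function on an interval, $\|f\|_{BV}$ is its supremum norm plus its total variation. Let $\|f\|_*$ be the supremum of $|\int_{I}f|$ over subintervals $I$. Integration by parts gives

$$\Big|\int uf\Big|\le\|uf\|_*\lesssim\|u\|_{BV}\|f\|_* . \tag{3.1}$$

On an interval of length $\asymp1$, the Landau–Kolmogorov inequalities, applied to a primitive of $f$, give

$$\begin{aligned}\|f\|_{C^1}\lesssim1&\ \Longrightarrow\ \|f\|_\infty\lesssim\|f\|_*^{1/2},\\ \|f\|_{C^3}\lesssim1&\ \Longrightarrow\ \|f\|_\infty\lesssim\|f\|_*^{3/4},\quad\|f'\|_\infty\lesssim\|f\|_*^{1/2}.\end{aligned} \tag{3.2}$$

We also use the standard Sobolev inequalities

$$\|f'\|_2\lesssim\|f\|_2^{3/4}\|f\|_{H^4}^{1/4},\qquad\|f\|_\infty^2\lesssim\|f\|_2\|f\|_{H^1},\qquad\|f\|_{C^{s-1}}\lesssim\|f\|_{H^s}. \tag{3.3}$$

By the chain rule and the last inequality, local $H^s$ bounds are preserved under composition and inversion of increasing maps whose derivatives are $\asymp1$.

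**Lemma 3.1** (Error in the index). *Suppose $V$ has a density bounded by $O(1)$ and $|\hat V-V|\lesssim\varepsilon$. For every $u$ of bounded variation on $\mathbb R$,*

$$\mathbb E|u(\hat V)-u(V)|\lesssim\varepsilon\|u\|_{BV},\qquad\mathbb Eu(\hat V)^2\lesssim\|u\|_2^2+\varepsilon\|u\|_{BV}^2 .$$

*Proof.* Let $U(v)$ be the variation of $u$ on $(-\infty,v]$. Then $|u(\hat V)-u(V)|\le U(V+C\varepsilon)-U(V-C\varepsilon)$, and $\int\{U(v+C\varepsilon)-U(v-C\varepsilon)\}dv\le2C\varepsilon\|u\|_{BV}$. This gives the first bound. Apply it to $u^2$ for the second. □

### 3.2 Periodic Part of a Function

Example 1.1 suggests that the two extreme sources determine the link up to a periodic function. The next lemma isolates that function.

**Lemma 3.2.** *Let $1\le L\lesssim1$ and $\|a\|_{H^s[0,L+1]}\lesssim1$. There is a $1$-periodic function $a^\circ(v)=\sum_ja_je(jv)$ with $\sum_j|j|^{2s}|a_j|^2\lesssim1$ such that, for $t\in[0,1]$,*

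$$a=a^\circ+T\nabla_1a\ \text{ on }[0,L+1],\qquad\nabla_ta=\nabla_ta^\circ+S_t\nabla_1a\ \text{ on }[0,L]. \tag{3.4}$$

*The linear operators $T$ and $S_t$ do not depend on $a$. They have norm $O(1)$ for $\|\cdot\|_\infty$ and $\|\cdot\|_*$. Their $L^2$ adjoints have norm $O(1)$ for $\|\cdot\|_2$ and $\|\cdot\|_{BV}$.*

*Proof.* Fix a smooth $\chi$ supported in $(0,2)$ with $\sum_{m\in\mathbb Z}\chi(v+m)=1$. Set $a^\circ(v)=\sum_m(\chi a)(v+m)$, which is periodic and bounded in $H^s$. For $v\in[0,L+1]$,

$$a(v)-a^\circ(v)=\sum_m\chi(v+m)\{a(v)-a(v+m)\}.$$

Whenever $\chi(v+m)\ne0$, the difference in braces telescopes into at most $L+1$ terms $\pm\nabla_1a(v+l)$, with $l\in\mathbb Z$ and $v+l\in[0,L]$. This defines $T$. Put $S_t=\nabla_tT$.

Both operators are sums of $O(1)$ maps $z\mapsto u(\cdot)z(\cdot+b)$, where $\|u\|_{BV}\lesssim1$ and $u(v)=0$ unless $v+b\in[0,L]$. Their adjoints have the same form. The norm bounds follow, using (3.1) for $\|\cdot\|_*$. □

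## 4 List of Assumptions

Fix an integer $s\ge4$ and a constant $M\ge10$. Let $\mathcal H$ be the convex set of functions $h:\mathbb R\to\mathbb R$ with $|h(1/2)|\le M$ and $1/M\le h'\le M$, whose derivatives of orders $2,\dots,s$ have $L^2$ norm at most $M$ on every unit interval.

(A1) The inverse link $h=\varphi^{-1}$ belongs to $\mathcal H$. Also $\varphi(g(x)+t)\in[1/M,1-1/M]$ for all $x\in\mathcal X$ and $t\in[0,1]$.

(A2) $\Delta_1=0$, $\Delta_2=1$, and all other shifts, including $\Delta_0$, lie in $[0,1]$.

(A3) Under $Q$, the score $g(X)$ has a density with $BV$ norm at most $M$. This density is at least $1/M$ on an interval of length at least $1+1/M$, and vanishes elsewhere.

(A4) The ratios $w_k=dQ/dP_k$ take values in $[1/M,M]$.

For $k=1,\dots,K$, we are given functions $\hat\eta_k:\mathcal X\to[0,1]$ and $\hat w_k:\mathcal X\to[0,M]$. They are fixed or trained on independent data, and satisfy

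(R1) $\|\hat\eta_k-\eta_k\|_\infty\le Mn^{-1/4}$;

(R2) $\|\hat w_k-w_k\|_{L^2(P_k)}\le Mn^{-1/4}$.

Only the restriction of $h$ to the attained risks matters. Its extension to $\mathbb R$ in (A1) is a convenience, and the logistic and probit links are covered. Condition (A2) places the target baseline between those of the sources. Condition (A3) makes the risk ranges of the two extreme sources overlap. No functional form is imposed on $g$.

*Remark* (A smoothness class). Let $\mathcal X=[0,1]^d$. Suppose $g$ and the covariate densities are Hölder of order $\beta$, with $d/2<\beta\le s-1$, and the densities are bounded away from zero. Standard smoothers trained on a further $O(n)$ observations have uniform error $O_p((\log n/n)^{\beta/(2\beta+d)})$ (see, e.g., Stone, 1982). Hence (R1) and (R2) hold with probability tending to one. The instances in Section 7 can be placed on the first coordinate and then belong to such a class. On this class, $r_n(\Delta)$ is therefore the ordinary minimax rate, with no estimates supplied.

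### 4.1 Data Split and Debiased Averages

Split each sample into two halves of size $n$. On a given half, write $P_{k,n}$ and $Q_n$ for the empirical measures. We may assume that $\hat\eta_1(X)$ has no atoms under $Q$. To arrange this, append an independent uniform variable $\xi$ to $X$ and replace $\hat\eta_1$ by $(1-\varepsilon)\hat\eta_1+\varepsilon\xi$. This changes (R1) only by a constant factor.

For $f:\mathcal X\to\mathbb R$ and $H\in C^2[0,1]$, define

$$\hat E_k(f,H)=Q_n[fH(\hat\eta_k)]+P_{k,n}[\hat w_kfH'(\hat\eta_k)(Y-\hat\eta_k)].$$

Write $f_c=\mathbb 1\{\hat\eta_1\le c\}$.

**Lemma 4.1.** *For fixed $f$ and $\|H\|_{C^2}\lesssim1$, the estimate $\hat E_k(f,H)$ of $Q[fH(\eta_k)]$ has root mean squared error $O(\varepsilon^2\|f\|_{L^2(Q)})$. Moreover, with probability at least $1-\delta/2$,*

$$\big|\hat E_k(f_c,H)-Q[f_cH(\eta_k)]\big|+\big|(Q_n-Q)[f_cH(\hat\eta_k)]\big|\lesssim\varepsilon^2\|H\|_{C^2} \tag{4.1}$$

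*simultaneously for all $k$, $c$ and $H$.*

*Proof.* The bias equals

$$Q\big[f\{H(\hat\eta_k)+H'(\hat\eta_k)(\eta_k-\hat\eta_k)-H(\eta_k)\}\big]+P_k\big[(\hat w_k-w_k)fH'(\hat\eta_k)(\eta_k-\hat\eta_k)\big].$$

By Taylor's theorem, Cauchy–Schwarz and (A4), it is $O(\varepsilon^2\|H\|_{C^2}\|f\|_{L^2(Q)})$. The variance is $O(\|f\|^2_{L^2(Q)}/n)$.

For (4.1), write $H(y)=H(0)+\int_0^1H'(z)\mathbb 1\{y>z\}dz$, and likewise for $H'$. The centered terms are then bounded by $C\|H\|_{C^2}$ times suprema of empirical processes. These are indexed by quadrant indicators in $(\hat\eta_1,\hat\eta_k)$, multiplied by a fixed bounded function. Such a class has VC dimension $O(1)$, so the expected suprema are $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply Markov's inequality. □

It follows that the contrast

$$\hat C_k(f;H,t)=\hat E_k(f,H)-\hat E_1(f,H)-tQ_nf$$

estimates $Q[f\{H(\eta_k)-H(\eta_1)-t\}]$. By (1.1), this population quantity vanishes at $(H,t)=(h,\Delta_k)$.

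## 5 Construction of the Rule

Steps 1–3 use the first half of the data.

**Step 1 (pilot link).** Choose $\tilde h\in\mathcal H$ and source shifts $\tilde\Delta$ satisfying (A2) that minimize, to within $\varepsilon^2$,

$$\max_{2\le k\le K}\ \sup_c\big|\hat C_k(f_c;\tilde h,\tilde\Delta_k)\big| .$$

Put $\hat V=\tilde h(\hat\eta_1(X))$.

Let $\mathcal P$ be the class of densities with $BV$ norm at most $M'$ that are at least $1/M'$ on a subinterval of $[-M',M']$ of length at least one, and vanish elsewhere. Here $M'=M'(M,s)$ is a large constant. Choose $\tilde p\in\mathcal P$ to minimize, to within $\varepsilon$, the Kolmogorov distance to the empirical law of $\hat V$. Subtract a constant from $\tilde h$, and translate $\hat V$ and $\tilde p$ accordingly, so that the support of $\tilde p$ is $[0,L]$. Write $\tilde\varphi=\tilde h^{-1}$.

**Step 2 (pilot cutoff).** Let $\tilde\Delta_0$ minimize $|\int\tilde\varphi(v+t)\tilde p(v)dv-\rho|$ over $t\in[0,1]$. Define

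$$\tilde H(y)=\tilde\varphi(\tilde h(y)+\tilde\Delta_0),\qquad\tilde F(c)=Q_n\big[\mathbb 1\{\hat V>c\}(1-\tilde H(\hat\eta_1))\big].$$

Let $\tilde c$ minimize $|\tilde F(c)-\alpha(1-\rho)|$. Put

$$b(v)=\mathbb 1\{v>\tilde c\}-\kappa,\qquad\omega(v)=b(v)\,\tilde\varphi'(v+\tilde\Delta_0)\,\tilde p(v),$$

where $\kappa\in[0,1]$ is chosen so that $\int\omega=0$. Finally, set

$$\nu_j=\big(e(j\tilde\Delta_0)-1\big)\int_0^L\omega(v)e(jv)\,dv .$$

Since $\|\omega\|_{BV}\lesssim1$, we have $|\nu_j|\lesssim1/|j|$ for $j\neq0$.

**Step 3 (weights).** Each frequency is estimated from the source most sensitive to it. Let $k(j)=k(-j)\in\{2,\dots,K\}$ maximize $|e(j\tilde\Delta_k)-1|$, and put $d_j=e(j\tilde\Delta_{k(j)})-1$. With $\tilde r=r_n(\tilde\Delta)$ and $J=\tilde r^{-1/4}$, retain the frequencies

$$\mathcal J=\{j:0<|j|\le J,\ n|d_j|^2\ge|j|^{2s}\}.$$

Define real functions $W_2,\dots,W_K$ on $[0,L]$ by requiring, for all $z_2,\dots,z_K\in L^2[0,L]$,

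$$\sum_{k=2}^K\int_0^LW_kz_k=\int_0^L\omega\,S_{\tilde\Delta_0}z_2+\sum_{j\in\mathcal J}\frac{\nu_j}{d_j}\int_0^1\big(z_{k(j)}-S_{\tilde\Delta_{k(j)}}z_2\big)(v)\,e(-jv)\,dv . \tag{5.1}$$

We take the versions given by the explicit adjoints in Lemma 3.2. Let $u_k=W_k/\tilde p$ on $[0,L]$, and $u_k=0$ elsewhere.

**Step 4 (corrected cutoff).** On the second half of the data, compute

$$\hat\Lambda=-\sum_{k=2}^K\hat C_k\big(u_k(\hat V);\tilde h,\tilde\Delta_k\big),\qquad\hat F=Q_n(\hat V>\tilde c)-\kappa\rho-\hat E_1\big(b(\hat V),\tilde H\big)+\hat\Lambda .$$

Let $\hat c$ minimize $|\hat F+\tilde F(c)-\tilde F(\tilde c)-\alpha(1-\rho)|$. The rule is $\hat R=\mathbb 1\{\hat V>\hat c\}$.

## 6 Analysis of the Estimators

Throughout this section, we condition on a first half for which (4.1) holds. We also take $n$ larger than a constant. For bounded $n$ we have $r\asymp\tilde r\asymp1$, and the two bounds in Theorem 1.1(i) are trivial.

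### 6.1 Pilot Link and Shifts

Define

$$\psi=h\circ\tilde\varphi,\qquad a(v)=\psi(v)-v,\qquad V=\tilde h(\eta_1(X)).$$

Then $g(X)=\psi(V)$, $M^{-2}\le\psi'\le M^2$, and $|\hat V-V|\lesssim\varepsilon$. The maps $\psi$, $\psi^{-1}$ and $\tilde\varphi$ have $H^s$ norm $O(1)$ on bounded intervals.

Let $p$ be the density of $V$ under $Q$. By (A3), its support is an interval $I$ of length $\asymp1$, on which $p\gtrsim1$, and $\|p\|_{BV}\lesssim1$. These constants depend only on $M$ and $s$. Let $I'$ be the convex hull of $I\cup[0,L]$.

For $k=0,\dots,K$, put

$$\Gamma_k(v)=\psi^{-1}(\psi(v)+\Delta_k)-v-\tilde\Delta_k,\qquad G_k=\nabla_{\tilde\Delta_k}a+\tilde\Delta_k-\Delta_k .$$

The first function is the residual of the pilot fit, since $\Gamma_k(V)=\tilde h(\eta_k)-\tilde h(\eta_1)-\tilde\Delta_k$. The second is linear in the errors of the pilot, and $G_2=\nabla_1a$. Expanding the identity $\psi(v+\tilde\Delta_k+\Gamma_k(v))=\psi(v)+\Delta_k$ gives

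$$G_k(v)=-\{1+a'(v+\tilde\Delta_k)\}\Gamma_k(v)+O(\Gamma_k(v)^2). \tag{6.1}$$

**Proposition 6.1.** *We have $\|\tilde p-p\|_*\lesssim\varepsilon$, and the endpoints of $I$ are within $O(\varepsilon)$ of $0$ and $L$. On $I'$, for $2\le k\le K$,*

$$\|\Gamma_k\|_*\lesssim\varepsilon^2,\qquad\|\Gamma_k\|_\infty\lesssim\varepsilon^{3/2},\qquad\|\Gamma_k'\|_\infty\lesssim\varepsilon. \tag{6.2}$$

*The first two bounds also hold for $G_k$.*

*Proof.* By (4.1), the objective in Step 1 is $O(\varepsilon^2)$ at $(h,\Delta)$, and hence at $(\tilde h,\tilde\Delta)$. A second use of (4.1) gives

$$\sup_c\big|Q[\mathbb 1\{\hat V\le c\}\Gamma_k(V)]\big|\lesssim\varepsilon^2 .$$

The events $\{\hat V\le c\}$ and $\{V\le c\}$ differ on a set of probability $O(\varepsilon)$. Also $1/p$ has $BV$ norm $O(1)$ on $I$. Thus (3.1) and (3.2) give, with norms taken on $I$,

$$\|\Gamma_k\|_*\lesssim\varepsilon^2+\varepsilon\|\Gamma_k\|_\infty\lesssim\varepsilon^2+\varepsilon\|\Gamma_k\|_*^{1/2}.$$

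Therefore $\|\Gamma_k\|_*\lesssim\varepsilon^2$ and $\|\Gamma_k\|_\infty\lesssim\varepsilon$ on $I$.

Write $I=[v_0,v_1]$. By (A3), $\psi(v_1)\ge\psi(v_0)+1+1/M$, while $\psi(v_0+1+\Gamma_2(v_0))=\psi(v_0)+1$. Hence

$$v_1-v_0\ge1+M^{-3}-O(\varepsilon)\ge1 .$$

So, before the translation in Step 1, $p$ belongs to $\mathcal P$. Its Kolmogorov distance to the empirical law of $\hat V$ is $O(\varepsilon)$, by (4.1) with $H=1$ and Lemma 3.1. This proves $\|\tilde p-p\|_*\lesssim\varepsilon$. Both densities are bounded below on their supports, which gives the claim about endpoints.

Since $\Gamma_k$ is Lipschitz, it is $O(\varepsilon)$ on $I'\setminus I$, a set of length $O(\varepsilon)$. Thus $\|\Gamma_k\|_*\lesssim\varepsilon^2$ on $I'$. The rest of (6.2) follows from (3.2), because $\|\Gamma_k\|_{C^3}\lesssim1$. For $G_k$, use (6.1) and (3.1). □

**Proposition 6.2.** *We have $\max_{1\le k\le K}|\tilde\Delta_k-\Delta_k|\lesssim n^{-1/2}$, and*

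$$n|d_j|^2+|j|^{2s}\asymp D_j\quad(j\ne0),\qquad\tilde r\asymp r . \tag{6.3}$$

*On $I'+[0,1]$,*

$$\|a'\|_2\lesssim r^{1/2},\qquad\|a'\|_\infty\lesssim r^{1/4}. \tag{6.4}$$

*Finally, $\|G_0\|_{BV}+\|\Gamma_0\|_\infty\lesssim r^{1/2}$ on $I'$, and $|\tilde H(\hat\eta_1)-\eta_0|\lesssim r^{1/2}$ holds $Q$-almost surely.*

*Proof.* Apply Lemma 3.2 to $a$. On $[0,1]$, for $2\le k\le K$,

$$B_k:=G_k-S_{\tilde\Delta_k}G_2=\nabla_{\tilde\Delta_k}a^\circ+\tilde\Delta_k-\Delta_k . \tag{6.5}$$

Proposition 6.1 gives $\|B_k\|_*\lesssim n^{-1/2}$. The mean of $B_k$ is $\tilde\Delta_k-\Delta_k$, which proves the first claim. It follows that

$$\sqrt n\,\big|\langle j\tilde\Delta\rangle-\langle j\Delta\rangle\big|\lesssim|j|\le|j|^s .$$

Together with $|d_j|\asymp\langle j\tilde\Delta\rangle$, this proves (6.3).

Subtract from $B_k$ its mean and take the primitive vanishing at zero. This primitive is $O(n^{-1/2})$, and its Fourier coefficient at $j\ne0$ is $(e(j\tilde\Delta_k)-1)a_j/(2\pi ij)$. Parseval's identity, summed over $k$, gives $\sum_{j\ne0}n|d_j|^2|a_j|^2/j^2\lesssim1$. Adding the smoothness bound of Lemma 3.2 yields $\sum_{j\neq0} D_j|a_j|^2/j^2\lesssim1$.

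Since $1/(j^2D_j)\le r^2$, we obtain $\sum_{j\neq0}|a_j|^2/j^4\lesssim r^2$. By Hölder's inequality,

$$\sum_{j\ne0}|a_j|^2\le\Big(\sum_{j\ne0} j^{-4}|a_j|^2\Big)^{2/3}\Big(\sum_j j^8|a_j|^2\Big)^{1/3}\lesssim r^{4/3}.$$

Also $\|TG_2\|_\infty\lesssim\varepsilon^{3/2}\lesssim r^{2/3}$. Thus $\|a-a_0\|_2\lesssim r^{2/3}$ on $[0,L+1]$, and (3.3) gives (6.4) on that interval. The bounds extend to $I'+[0,1]$, because $a''$ is bounded and the added length is $O(\varepsilon)=O(r^{1/2})$.

On $I'$, we now have

$$|\psi^{-1}(\psi(v)+\Delta_0)-v-\Delta_0|\lesssim|\nabla_{\Delta_0}a(v)|\lesssim r^{1/2}.$$

Since $\rho=\int\tilde\varphi(\psi^{-1}(\psi(v)+\Delta_0))p(v)dv$ and $\|\tilde p-p\|_*\lesssim\varepsilon$, the objective defining $\tilde\Delta_0$ is $O(r^{1/2})$ at $t=\Delta_0$. As $\tilde\varphi'\ge1/M$, this gives $|\tilde\Delta_0-\Delta_0|\lesssim r^{1/2}$. The remaining claims follow from (6.4), the definitions of $G_0$ and $\Gamma_0$, and the identity $\eta_0=\tilde\varphi(V+\tilde\Delta_0+\Gamma_0(V))$. □

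### 6.2 Corrected False Positive Rate

The first-order effect of the pilot link error on the false positives is

$$\Lambda=\int_0^L\omega\,\nabla_{\tilde\Delta_0}a=\int_0^L\omega\,G_0 .$$

The second equality uses $\int\omega=0$. In this way the known prevalence removes the error in $\tilde\Delta_0$.

**Proposition 6.3.** *Conditionally on the first half, $\mathbb E(\hat\Lambda-\Lambda)^2\lesssim r^2$.*

*Proof.* Put $A=\sqrt n\,r$. Then $A\gtrsim1$ and $\varepsilon^2A=r$. By (6.3), $1\lesssim J\asymp r^{-1/4}\lesssim\varepsilon^{-1/2}$.

For $j\in\mathcal J$ we have $n|d_j|^2\gtrsim D_j$, so $\sum_{\mathcal J}|\nu_j/d_j|^2\lesssim A^2$. A trigonometric polynomial of degree at most $J$ has $BV$ norm on $[0,1]$ at most $CJ$ times its $L^2$ norm. Therefore (5.1) and Lemma 3.2 give

$$\|W_k\|_2+\|u_k\|_2\lesssim A,\qquad\|W_k\|_{BV}+\|u_k\|_{BV}\lesssim JA . \tag{6.6}$$

We pass from $\Lambda$ to $\hat\Lambda$ in four steps.

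*Truncation.* By (3.4), $\Lambda=\int\omega S_{\tilde\Delta_0}G_2+\sum_{j\ne0}\nu_ja_j$. By (5.1) and (6.5), $\sum_k\int W_kG_k$ is the same expression with the sum restricted to $\mathcal J$. An omitted frequency has either $|j|>J$ or $|j|^{2s}\gtrsim D_j$. Cauchy–Schwarz gives

$$\Big|\Lambda-\sum_k\int W_kG_k\Big|^2\lesssim\sum_{j\notin\mathcal J,\ j\ne0}|j|^{-2-2s}\lesssim r^2+J^{-9}\lesssim r^2 .$$

*Nonlinearity.* By (6.4), (6.6) and the boundedness of $a''$,

$$\|W_k\,a'(\cdot+\tilde\Delta_k)\|_{BV}\lesssim JA\,r^{1/4}+A\lesssim A .$$

Combining this with (6.1), (3.1) and (6.2) yields

$$\Big|\int W_k(G_k+\Gamma_k)\Big|\lesssim A\|\Gamma_k\|_*+A\|\Gamma_k\|_\infty^2\lesssim r .$$

*Estimated index and density.* We have $\int W_k\Gamma_k=\int u_k\Gamma_k\tilde p$. On $I'$, (6.2) and (6.6) give

$$\|u_k\Gamma_k\|_{BV}\lesssim JA\varepsilon^{3/2}+A\varepsilon\lesssim A\varepsilon .$$

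By (3.1), replacing $\tilde p$ with $p$ therefore costs $O(A\varepsilon^2)=O(r)$. Lemma 3.1 gives

$$Q\big|\{u_k(\hat V)-u_k(V)\}\Gamma_k(V)\big|\lesssim\varepsilon\,JA\,\varepsilon^{3/2}\lesssim r .$$

The three steps so far show that $\Lambda=-\sum_kQ[u_k(\hat V)\Gamma_k(V)]+O(r)$.

*Sampling error.* By Lemma 3.1, $Q[u_k(\hat V)^2]\lesssim A^2+\varepsilon J^2A^2\lesssim A^2$. Apply Lemma 4.1 to the second half. It shows that $\hat C_k(u_k(\hat V);\tilde h,\tilde\Delta_k)$ estimates $Q[u_k(\hat V)\Gamma_k(V)]$ with root mean squared error $O(\varepsilon^2A)=O(r)$. □

Let $F(c)=Q[\mathbb 1\{\hat V>c\}(1-\eta_0)]$, so that $\mathrm{FPR}(\hat R)=F(\hat c)/(1-\rho)$.

**Proposition 6.4.** *Conditionally on the first half, $\mathbb E(\hat F-F(\tilde c))^2\lesssim r^2$.*

*Proof.* Expand $\eta_0=\tilde\varphi(V+\tilde\Delta_0+\Gamma_0(V))$ and use (6.1) with $k=0$. This gives

$$\eta_0=\tilde H(\eta_1)-\tilde\varphi'(V+\tilde\Delta_0)G_0(V)+\zeta,\qquad Q|\zeta|\lesssim\|a'\|_2\|\Gamma_0\|_\infty+\|\Gamma_0\|_\infty^2\lesssim r .$$

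Multiply by $b(\hat V)$ and integrate. In the term containing $G_0$, replace $b(\hat V)$ by $b(V)$, and then $p$ by $\tilde p$. Each replacement costs $O(\varepsilon\|G_0\|_{BV})=O(r)$, by Lemma 3.1 and (3.1) respectively. Hence

$$Q[b(\hat V)\eta_0]=Q[b(\hat V)\tilde H(\eta_1)]-\Lambda+O(r).$$

Because $Q\eta_0=\rho$, we have

$$F(\tilde c)=Q(\hat V>\tilde c)-\kappa\rho-Q[b(\hat V)\eta_0].$$

Compare this with the definition of $\hat F$, and apply Lemma 4.1 and Proposition 6.3. □

### 6.3 Proof of Theorem 1.1(i)

We may assume that $r$ is below a small constant, since otherwise the two bounds are trivial. With probability at least $1-\delta$, both (4.1) on the first half and $|\hat F-F(\tilde c)|\lesssim r$ hold. We work on this event.

The function $F$ is continuous, so $F(c^*)=\alpha(1-\rho)$ for some $c^*$. By (4.1) and Proposition 6.2, $\|\tilde F-F\|_\infty\lesssim r^{1/2}$. The choice of $\tilde c$ then gives $|F(\tilde c)-F(c^*)|\lesssim r^{1/2}$.

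Put $Z(c)=\hat F+\tilde F(c)-\tilde F(\tilde c)-F(c)$. The probability that $\hat V$ lies between $c$ and $\tilde c$ is at most $M|F(c)-F(\tilde c)|$. Using (4.1) and Proposition 6.2 again, uniformly in $c$,

$$|Z(c)|\lesssim r+r^{1/2}|F(c)-F(\tilde c)|\lesssim r+r^{1/2}|F(c)-F(c^*)| .$$

By the definition of $\hat c$,

$$|F(\hat c)-F(c^*)|\le|Z(\hat c)|+|Z(c^*)|\lesssim r+r^{1/2}|F(\hat c)-F(c^*)| .$$

The last term can be absorbed into the left side. Since $1-\rho\ge1/M$, this proves the FPR bound.

For the TPR, let $c'$ be the point of $I$ nearest to $\hat c$, and put $\lambda=\varphi(\psi(c')+\Delta_0)\in[1/M,1-1/M]$. For any rule $R$, the product $(\eta_0-\lambda)(R-\hat R)$ is nonpositive unless $|V-\hat c|\le C\varepsilon$. That event has probability $O(\varepsilon)$, and on it $|\eta_0-\lambda|\lesssim\varepsilon$. Therefore

$$(1-\lambda)Q[\eta_0(R-\hat R)]\le\lambda\,Q[(1-\eta_0)(R-\hat R)]+O(\varepsilon^2).$$

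Taking $R$ optimal at level $\alpha$ gives

$$\mathrm{TPR}^*-\mathrm{TPR}(\hat R)\lesssim(\alpha-\mathrm{FPR}(\hat R))_++\varepsilon^2, \tag{6.7}$$

and the right side is $O(r)$.

For the conservative version, run Steps 2–4 at level $\alpha-C_1\tilde r$, and return the zero rule if this level is negative. The FPR bound above holds at any level in $[0,1]$ determined by the first half. Since $\tilde r\asymp r$, a sufficiently large $C_1$ gives $\alpha-O(r)\le\mathrm{FPR}(\hat R)\le\alpha$. Inequality (6.7) holds for every cutoff, including one that gives the zero rule, and so the TPR bound follows. □

## 7 Lower Bound for True/False Positive Rates

*Proof of Theorem 1.1(ii).* Constants in this section may depend on $\alpha$. Let $\mathcal X=[0,2]$, and let all covariate laws be uniform. We construct two instances with the same prevalence and the same preliminary estimates.

*The first instance.* Take $g(x)=x$, $h(y)=5y-1$, and a target shift $t\in[1/4,3/4]$ to be chosen. The optimal rule is $\mathbb 1\{x>c(t)\}$, where $c=c(t)\in(0,2)$ solves

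$$\frac c2+\frac{c(2-c)}{4(3-t)}=1-\alpha .$$

Both partial derivatives of the left side are positive and continuous. Hence $|c'(t)|\asymp1$. In this section, put

$$\nu_j=\frac{(e(jt)-1)(1-e(jc(t)))}{2\pi ij},\qquad\sigma^2=\sum_{j\ne0}\frac{|\nu_j|^2}{D_j}.$$

Let $t$ be uniform on $[1/4,3/4]$. Each of the events $\langle jt\rangle<u$ and $\langle jc(t)\rangle<u$ has probability $O(u)$, uniformly in $j\neq0$. Taking $u$ to be a small constant shows that the average of $|\nu_j|^2$ is $\gtrsim j^{-2}$. We can therefore fix $t$ with $\sigma\gtrsim r$. Write $c_0=c(t)$.

*The second instance.* For a small constant $\gamma>0$, define the real periodic function

$$a(v)=\sum_{j\ne0}a_je(jv),\qquad a_j=\frac{\gamma\,\bar\nu_j}{\sigma D_j}.$$

Then

$$\sum_jD_j|a_j|^2=\gamma^2,\qquad\int_{c_0}^2\nabla_ta=\sum_j\nu_ja_j=\gamma\sigma . \tag{7.1}$$

In particular, $\|a\|_{H^s[0,1]}\lesssim\gamma$ and $\sum|a_j|^2/j^2\le\gamma^2r^2$. By Cauchy–Schwarz,

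$$\|a\|_2^2+\|a'\|_2^2\lesssim\Big(\sum j^{-2}|a_j|^2\Big)^{1/2}\Big(\sum j^6|a_j|^2\Big)^{1/2}\le\gamma^2r . \tag{7.2}$$

Let $\psi(v)=v+a(v)$, with $\gamma$ small enough that $|a'|\le1/2$. The second instance has $g=\psi$ and $h(y)=\psi(5y-1)$. Its risk at shift $u\in[0,1]$ is $(1+y_u(x))/5$, where

$$y_u(x)=\psi^{-1}(\psi(x)+u)\in[x,x+1].$$

For small $\gamma$, both instances satisfy (A1), (A3) and (A4), with all risks in $[1/5,4/5]$. We have $\psi(y_u(x))-\psi(x+u)=-\nabla_ua(x)$. Taylor's theorem and (7.2) give

$$|y_u(x)-x-u|\le2|\nabla_ua(x)|,\qquad\int_0^2|y_u(x)-x-u+\nabla_ua(x)|\,dx\lesssim\gamma^2r . \tag{7.3}$$

Since $\int_0^2\nabla_ta=0$, the two prevalences at shift $t$ differ by $O(\gamma^2r)$. The prevalence increases in the shift with slope at least $2/15$. We may thus give the second instance a target shift $t+O(\gamma^2r)\in[0,1]$ at which the prevalences agree exactly.

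*Separation.* Index the instances by $m=0,1$. Let $F_m(c)=Q[\mathbb 1\{X>c\}(1-\eta_0)]$ under instance $m$, and let $c_m$ solve $F_m(c_m)=\alpha(1-\rho)$. By (7.1) and (7.3),

$$F_1(c_0)-F_0(c_0)=\gamma\sigma/10+O(\gamma^2r)\gtrsim\gamma r$$

for small $\gamma$. Since $|F_1'|\le1$, we obtain $|c_1-c_0|\gtrsim\gamma r$.

For any rule $R$, define $c_R\in[0,2]$ by $Q(X>c_R)=QR$. Both target risks increase in $x$. Hence, under either instance, $\mathbb 1\{x>c_R\}$ has no smaller TPR and no larger FPR than $R$. The measures $\eta_0\,dQ$ and $(1-\eta_0)\,dQ$ have densities at least $1/10$. Using the FPR if $c_R<c_m$ and the TPR otherwise, we find

$$\ell_m(R)\ge|c_R-c_m|/10 .$$

No rule has loss below $|c_1-c_0|/20$ under both instances.

*Indistinguishability.* By (7.1), $\|\nabla_{\Delta_k}a\|_2^2\lesssim\gamma^2/n$ for every source. By (3.3), $\|\nabla_{\Delta_k}a\|_\infty\lesssim\gamma n^{-1/4}$. In both instances, supply $\hat w_k=1$ and $\hat\eta_k(x)=(1+x+\Delta_k)/5$. Conditions (R1) and (R2) then hold by (7.3).

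The target samples have the same law. The Kullback–Leibler divergence between the laws of the source samples is at most

$$Cn\sum_{k=1}^K\|\nabla_{\Delta_k}a\|_2^2\lesssim\gamma^2 .$$

For small $\gamma$, Pinsker's inequality bounds the total variation distance by $1/3$. Under one of the two instances, any procedure therefore has loss at least $|c_1-c_0|/20$ with probability at least $1/3$. □

## 8 Arithmetic of the Baseline Shifts

*Proof of Corollary 1.1.* (a) If all source shifts are multiples of $1/q$, the term $j=q$ in (1.2) gives $r_n\ge q^{-s-1}$. Otherwise, every term tends to zero and is dominated by $j^{-2-2s}$.

(b) First let $x=\Delta_3$ be irrational. By symmetry, assume $x<1/2$. Let $1=q_0<q_1<\cdots$ be the denominators of its convergents. We use the following standard facts (Khinchin, 1964):

$$\frac1{2q_{i+1}}\le\langle q_ix\rangle\le\frac1{q_{i+1}},\qquad\langle jx\rangle\ge\langle q_ix\rangle\ \text{ for }1\le j<q_{i+1},\qquad q_{i+2}\ge2q_i .$$

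They also give $\mu-1=\limsup_i\log q_{i+1}/\log q_i$. The term $j=q_i$ in (1.2) is of order

$$m_i=\min\Big\{\frac{q_{i+1}^2}{nq_i^2},\ q_i^{-2s-2}\Big\}.$$

Divide the integers in $[q_i,q_{i+1})$ into runs contained in $[lq_i,(l+1)q_i)$, for $l\ge1$. Within a run, the points $jx$ are at least $1/(2q_i)$ apart modulo one. The point nearest to zero contributes $O(m_i/l^2)$ to (1.2). The other points satisfy $\sum\langle jx\rangle^{-2}\lesssim q_i^2$, so they contribute $O(1/(nl^2))$.

There are $O(\log n)$ indices with $q_i\le n$, and the terms $j>n$ contribute $O(1/n)$. Consequently, for $n\geq2$,

$$\sum_im_i\lesssim r_n^2\lesssim\sum_{i:\,q_i\le n}m_i+\frac{\log n}n . \tag{8.1}$$

If $q_i\le n^{1/(4s+4)}$, then $nm_i\ge\min\{\log(q_{i+1}/q_i),\sqrt n\}$. Over these indices, the logarithms telescope to at least $\log n/(4s+4)$. Thus $r_n^2\gtrsim\log n/n$, with a constant that does not depend on $x$. Since $r_n$ is continuous in $x$, the same bound holds for rational $x$.

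If the partial quotients are bounded, then $m_i\le C_x/n$, and (8.1) gives the matching upper bound.

For the exponent, take $\lambda>\mu-1$. Then $q_{i+1}\le C_{x,\lambda}q_i^\lambda$, so, up to a constant depending on $x$ and $\lambda$,

$$m_i\lesssim\min\{q_i^{2\lambda-2}/n,\ q_i^{-2s-2}\}\le n^{-(s+1)/(s+\lambda)} .$$

If instead $0<\lambda<\mu-1$, then $q_{i+1}\ge q_i^\lambda$ infinitely often. For these indices, taking $n=\lceil q_i^{2(s+\lambda)}\rceil$ gives $m_i\gtrsim n^{-(s+1)/(s+\lambda)}$. Insert both bounds in (8.1) and let $\lambda$ tend to $\mu-1$. When $\mu=\infty$, the second bound alone suffices.

(c) Let $(\Delta_3,\dots,\Delta_K)$ be uniform. For each $j\ge1$, the variable $\max\{\langle j\Delta_3\rangle,\langle j\Delta_4\rangle\}$ has density $8u$ on $[0,1/2]$. Hence $\mathbb E\langle j\Delta\rangle^{-3/2}\le8\sqrt2$. By (1.2), $nr_n^2\le\sum_j(j\langle j\Delta\rangle)^{-2}$. Since the $\ell^2$ norm is at most the $\ell^{3/2}$ norm,

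$$\mathbb E\Big(\sup_n\sqrt n\,r_n\Big)^{3/2}\le\sum_{j\ge1}\mathbb E\big(j\langle j\Delta\rangle\big)^{-3/2}\le8\sqrt2\sum_{j\ge1}j^{-3/2}<30 .$$

Markov's inequality completes the proof. □

## 9 Implementation Notes

The link fit in Step 1 minimizes a convex objective over a convex set of univariate functions and shifts. The original covariates enter only through $\hat\eta_k$ and $\hat w_k$. The approximate minimizers can be chosen from countable dense subsets, which ensures measurability. We have not optimized the constants or studied the procedure numerically.

One never has to decide whether a shift is irrational. As in (6.3), moving $\Delta$ by $O(n^{-1/2})$ changes $r_n(\Delta)$ by a bounded factor. The computable quantity $\tilde r=r_n(\tilde\Delta)$ therefore reports, up to constants, the best accuracy that the available sources can guarantee.

If the preliminary estimates have accuracy $\varepsilon_0$ with $n^{-1/4}<\varepsilon_0\le1$, one may apply the procedure to a subsample with $n'=\lfloor\varepsilon_0^{-4}\rfloor$. Theorem 1.1(i) then gives the rate $r_{n'}(\Delta)$. We do not claim optimality in that regime. Links with fewer than four derivatives, and target baselines outside the range of the sources, are also not covered.
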